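\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,thm-restate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rexp}{\R_{\exp}}
\newcommand{\Texp}{T_{\exp}}
\newcommand{\con}{\mathcal{C}}
\newcommand{\sat}{\mathsf{Sat}}
\newcommand{\BM}{\mathsf{BM}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\ar}[1]{\mathtt{#1}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{Epistemic Graphs under Maximum Entropy:\\ Persuasion Is Turing Equivalent to\\ Tarski's Exponential Function Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
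\maketitle

\begin{abstract}
Epistemic graphs describe an agent by Boolean combinations of linear constraints on its beliefs in arguments. Their belief minimizing semantics selects the satisfying distributions of maximum entropy. We study this semantics for rational constants, real-valued evidence and sceptical acceptance, with auxiliary arguments allowed. Suppose that a persuader observes some beliefs, sets others, and must get a goal accepted whatever the remaining evidence is. We prove that the sets of observations from which this can be done are exactly the subsets of the unit cube that are definable without parameters in the real exponential field. When no evidence is hidden, they are exactly the finite unions of relatively open definable subsets of rational semialgebraic sets. Deciding whether persuasion is possible, or whether one argument is supporting for another, is Turing equivalent to the theory of that field. These results already hold for constraints on beliefs in single arguments. Using compound terms, we also translate the weighted h-categorizer semantics, and the DF-QuAD and quadratic energy semantics on acyclic graphs, into epistemic graphs. The translation is exact whenever all strengths lie in $[2^{-L},1-2^{-L}]$, and it takes time polynomial in $L$ and the size of the graph.
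\end{abstract}

\section{Introduction}

A system that argues with a person needs to predict what that person will come to believe. Hunter, Polberg and Thimm \cite{HPT} introduced epistemic graphs for this purpose. Such a graph restricts an agent's degrees of belief through linear constraints, which may be joined by any Boolean connectives. The constraints usually leave many distributions possible. The classical way to choose among them is to maximize entropy \cite{Paris}, which in \cite{HPT} is called the belief minimizing semantics.

Each ingredient is well understood separately. Boolean combinations of linear constraints define semilinear sets, and maximizing entropy over a rational polytope gives algebraic answers. This paper is about what happens when the two are combined.

\subsection*{Questions}

The case study, the analysis of relation types and the comparison with weighted semantics in \cite[Sections 5.5, 5.2 and 6.1]{HPT} suggest three questions.

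\begin{description}
\item[Persuasion] From which states of belief can an agent be brought to accept a goal? Can an algorithm tell whether a successful move exists?
\item[Influence] Can an algorithm tell whether an argument behaves as a supporter of another one?
\item[Gradual semantics] These semantics compute argument strengths with products and quotients. Must the epistemic language be given these operations in order to reproduce them?
\end{description}

\begin{example}\label{ex:jab}
A patient has read a leaflet that makes two claims $\ar C$ and $\ar D$ in favour of a flu jab. A neighbour has made a claim $\ar N$ against it. Let $\ar A$ and $\ar B$ state that the leaflet and the neighbour, respectively, are reliable, and let $\ar G$ state that she should book the jab. We know that she follows one of the two sources, but not which:
\[
\big(p(\ar C)=p(\ar D)=p(\ar A)\land p(\ar N)=0\land p(\ar G)=1\big)\ \lor\
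\big(p(\ar C)=p(\ar D)=0\land p(\ar N)=p(\ar B)\land p(\ar G)=0\big).
\]
Suppose that she believes $\ar A$ and $\ar B$ to degrees $a$ and $b$. Then $\ar G$ is believed in all distributions of maximum entropy iff $2h(a)>h(b)$, where $h$ is the binary entropy function. Because of the disjunction, the outcome depends on a comparison between transcendental functions of the evidence.
\end{example}

\subsection*{State of the Art}

Maximum entropy has been used in epistemic argumentation to recover the grounded semantics \cite{Thimm}, to complete partial belief assignments \cite{HT}, and to answer queries in a tractable fragment \cite{Potyka}. In each case it is applied to a convex set of distributions. We know of no earlier description of its expressive power on the full language of \cite{HPT}, of no result on the decidability of the first two questions under it, and of no exact translation of the gradual semantics considered here.

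\subsection*{Our Results}

We formalize persuasion as a single move that fixes the beliefs in some arguments. Under the belief minimizing semantics, with rational constants and sceptical acceptance, we prove the following.
\begin{enumerate}
\item The sets of observations from which persuasion is sure to succeed are exactly the subsets of the unit cube definable in $(\R,+,\cdot,<,\exp)$. We also characterize the case in which nothing is hidden from the persuader (Theorem~\ref{thm:regions}).
\item The persuasion problem and the problem of recognizing a supporting argument are Turing equivalent to the theory of this structure (Theorem~\ref{thm:turing}). Whether that theory is decidable is Tarski's exponential function problem, which to our knowledge is open.
\item Systems of quadratic equations and sign conditions can be compiled in polynomial time into epistemic graphs that solve them exactly, provided that there is a well-conditioned solution with outputs bounded away from $0$ and $1$ (Theorem~\ref{thm:compile}). This yields the translations of gradual semantics (Corollary~\ref{cor:gradual}).
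\end{enumerate}

\subsection*{Outline of the Paper}

Section~\ref{sec:prelim} fixes notation and lists the results that we import. Sections~\ref{sec:regions}, \ref{sec:decide} and \ref{sec:gradual} present the three theorems. Earlier work is discussed in Section~\ref{sec:related} and limitations in Section~\ref{sec:discussion}. All proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Epistemic Graphs}

An \textbf{epistemic graph} consists of a finite directed graph of arguments, a labelling of its arcs, and a finite set $\con$ of constraints. A \textbf{term} is a Boolean combination of arguments. An \textbf{atom} has the form $p(\alpha_1)\pm\dots\pm p(\alpha_r)\mathbin{\#}c$, where the $\alpha_i$ are terms, $\#\in\{=,\neq,\leq,\geq,<,>\}$ and $c\in[0,1]$. We always take $c$ to be rational. A \textbf{constraint} is a Boolean combination of atoms.

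Any linear condition with rational coefficients can be written as an atom, by repeating terms and using an argument whose belief is fixed at $1$. We call a graph \textbf{atomic} if each of its terms is a single argument. Arcs and labels do not affect the semantics below, so we specify only arguments and constraints.

A distribution $P$ assigns probabilities to the sets $\Gamma$ of arguments, and $P(\alpha)$ is the total probability of the sets satisfying $\alpha$. The distributions satisfying $\con$ form $\sat(\con)$. The entropy is $H(P)=-\sum_\Gamma P(\Gamma)\log P(\Gamma)$, with natural logarithms. We write $h(t)=-t\log t-(1-t)\log(1-t)$, so that $h'(t)=\log\frac{1-t}{t}$.

\begin{definition}
Fix \textbf{evidence arguments} $\ar W_1,\dots,\ar W_n$. A distribution $P$ \textbf{matches} $w\in[0,1]^n$ if $P(\ar W_i)=w_i$ for all $i$. Let $\BM(w)$ be the set of distributions of maximum entropy among the members of $\sat(\con)$ that match $w$. An argument $\ar G$ is \textbf{accepted} under $w$ if $P(\ar G)>\half$ for all $P\in\BM(w)$. The graph is \textbf{total} if $\BM(w)\neq\emptyset$ for all $w$.
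\end{definition}

This is the belief minimizing semantics of \cite[Section 5.4]{HPT}, applied after the evidence has been added to the constraints. As usual for sceptical reasoning, acceptance holds vacuously if $\BM(w)$ is empty. Our constructions never exploit this.

\subsection{The Real Exponential Field}

Let $\Rexp=(\R,+,\cdot,<,\exp)$ and let $\Texp$ be its first-order theory. \textbf{Definable} means definable in $\Rexp$ without parameters. \textbf{Semialgebraic} means definable by a Boolean combination of polynomial inequalities with integer coefficients. We use effective quantifier elimination and cylindrical cell decomposition for such sets \cite{BPR}. An \textbf{exponential polynomial} is an element of $\Z[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$. We rely on five published facts.

\begin{description}
\item[(F1)] $\Texp$ is o-minimal and model complete \cite{Wilkie}. So embeddings between its models are elementary, and every definable set has the form $\{x\mid\exists y\ g(x,y)=0\}$ for an exponential polynomial $g$. For an existential formula, $g$ is computed by introducing extra variables.
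\item[(F2)] If an exponential polynomial $g$ in $n$ variables has a real zero, then there are exponential polynomials $f=(f_1,\dots,f_n)$ and $\alpha\in\R^n$ with $g(\alpha)=0$, $f(\alpha)=0$ and $\det Df(\alpha)\neq0$ \cite{Wilkie,MW}.
\item[(F3)] $\Texp$ is axiomatized by a recursive subtheory together with the true existential sentences. It is decidable if Schanuel's conjecture holds over $\R$ \cite{MW}.
\item[(F4)] Every definable function $\R\to\R$ is eventually bounded by an iterate of $\exp$ \cite{DM}.
\item[(F5)] Let $\mathfrak N\models\Texp$, and let $\mathcal O$ be a convex subring of $\mathfrak N$ that is closed under all continuous functions $\mathfrak N\to\mathfrak N$ definable without parameters. Let $\mathfrak m$ be the ideal of non-units of $\mathcal O$. Then $\mathfrak N$ has an elementary substructure $\mathfrak N'\subseteq\mathcal O$ with $\mathcal O=\mathfrak N'+\mathfrak m$ \cite{DL}.
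\end{description}

\section{Persuasion Regions}\label{sec:regions}

A persuader typically knows some of the agent's beliefs, can change others, and has no information about the rest. We split the evidence accordingly.

\begin{definition}
Let $\ar G$ be a goal argument, and write the evidence as $w=(x,y,z)$, with an \textbf{observed} part $x\in[0,1]^k$, a \textbf{controlled} part $y$ and a \textbf{hidden} part $z$. The \textbf{robust persuasion region} is
\[
\{x\in[0,1]^k\mid\exists y\,\forall z\ \ \ar G\text{ is accepted under }(x,y,z)\},
\]
where $y$ and $z$ range over unit cubes. If there is no hidden part, we call it the \textbf{persuasion region}.
\end{definition}

If acceptance referred to all satisfying distributions, these regions would be semilinear. We now determine them under maximum entropy.

\subsection{Candidate Distributions}

We begin with an upper bound. The semantics compares the entropies of finitely many semialgebraic candidates.

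\begin{restatable}{lemma}{lemcand}\label{lem:cand}
From an epistemic graph with $n$ evidence arguments one can compute finitely many semialgebraic sets $A_i\subseteq D_i\subseteq[0,1]^n$ and semialgebraic maps $P_i$ from $D_i$ to distributions, such that
\[
\BM(w)=\{P_i(w)\mid w\in A_i\text{ and }H(P_i(w))\geq H(P_j(w))\text{ for all $j$ with }w\in D_j\}.
\]
\end{restatable}

\subsection{From Entropy to Exponentiation}

For the lower bound we generalize Example~\ref{ex:jab}.

\begin{definition}
A \textbf{test} is a formula in variables $w\in[0,1]^n$ built with $\land$ and $\lor$ from polynomial conditions $q(w)\mathbin{\#}0$, where $q\in\Z[w]$, and \textbf{comparisons} $h(w_{i_1})+\dots+h(w_{i_r})>h(w_{j_1})+\dots+h(w_{j_s})$.
\end{definition}

\begin{restatable}{lemma}{lemtest}\label{lem:test}
From a test $\Phi(w)$ one can compute a total atomic epistemic graph with evidence $(w,w')$ and arguments $\ar G,\ar G'$ such that, for all $w$,
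\[
\Phi(w)\iff\exists w'\ \ar G\text{ is accepted under }(w,w')\iff\forall w'\ \ar G'\text{ is accepted under }(w,w').
\]
\end{restatable}

A test cannot mention a logarithm directly. However, logarithms are the slopes of $h$, and by concavity a single chord certifies a strict bound on a slope.

\begin{definition}
Let $E(\lambda,u)$ stand for $e^\lambda<u$. A \textbf{positive formula} is built from polynomial conditions with integer coefficients and from $E$, using $\land$, $\lor$ and existential quantifiers over $\R$.
\end{definition}

\begin{restatable}{lemma}{lemchord}\label{lem:chord}
From a positive formula $\psi(x)$ one can compute a test $\Phi(x,w)$ such that $\psi(x)\iff\exists w\,\Phi(x,w)$ for all $x\in[0,1]^k$.
\end{restatable}

\subsection{Open Definable Sets}

Positive formulae see the exponential function only through strict bounds, whereas (F1) needs its exact values. The next proposition closes this gap for open sets.

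\begin{restatable}{proposition}{propopen}\label{prop:open}
Every open definable set $U\subseteq\R^k$ is defined by a positive formula.
\end{restatable}

\subsection{Characterization}

\begin{restatable}{theorem}{thmregions}\label{thm:regions}
Let $S\subseteq[0,1]^k$.
\begin{enumerate}
\item $S$ is the persuasion region of some epistemic graph iff it is a finite union of sets $A\cap U$, with $A$ semialgebraic and $U$ open and definable.
\item $S$ is the robust persuasion region of some epistemic graph iff it is definable.
\end{enumerate}
In both cases the graph can be chosen total and atomic.
\end{restatable}

\begin{example}
There is an agent, described with rational constants only, who can be persuaded iff her belief in one argument exceeds $1/e$. Another can be persuaded iff her observed beliefs satisfy $x_1>0$ and $x_1^{x_2}>x_3$.

The curve $x_2=e^{-x_1}$ is a robust persuasion region. It has no infinite semialgebraic subset, so it is not a persuasion region. Hidden beliefs therefore add expressive power. Further alternations between the persuader and the agent add nothing, because definable sets are closed under both quantifiers.
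\end{example}

\section{Reasoning about Persuasion and Influence}\label{sec:decide}

In \cite[Section 5.2]{HPT}, support is understood as the absence of a negative effect. We use the following counterpart of that idea for the belief minimizing semantics.

\begin{definition}
An evidence argument $\ar A$ is \textbf{supporting} for $\ar B$ if, whenever $\ar B$ is accepted, it remains accepted after the belief in $\ar A$ is raised and the other evidence is kept fixed. We consider three problems for a given epistemic graph.
\begin{itemize}
\item \textsc{Persuasion}: is there evidence under which $\ar G$ is accepted?
\item \textsc{Robust Persuasion}: is there $y$ such that $\ar G$ is accepted under $(y,z)$ for all $z$?
\item \textsc{Support}: is $\ar A$ supporting for $\ar B$?
\end{itemize}
\end{definition}

\begin{restatable}{theorem}{thmturing}\label{thm:turing}
Each of \textsc{Persuasion}, \textsc{Robust Persuasion} and \textsc{Support} is Turing equivalent to $\Texp$. The reductions from $\Texp$ use only total atomic graphs.
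\end{restatable}

By (F3), the three problems are decidable under Schanuel's conjecture. Conversely, an algorithm for any of them would answer Tarski's question. The next proposition locates the difficulty: it needs both variable evidence and constraints that do not define a polytope, and it lies in certifying that no move works.

\begin{restatable}{proposition}{propeasy}\label{prop:easy}
The following hold unconditionally.
\begin{enumerate}
\item Acceptance under given rational evidence is decidable.
\item The three problems are decidable if every constraint is a single atom with $=$, $\leq$ or $\geq$.
\item \textsc{Persuasion} is recursively enumerable.
\end{enumerate}
\end{restatable}

\section{Gradual Semantics}\label{sec:gradual}

So far a persuader has supplied the values of all auxiliary evidence. We now ask what an epistemic graph can compute from the observed evidence alone, and how large it has to be.

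\subsection{Sampling Blocks}

Maximum entropy makes unrelated arguments independent, so products of beliefs are available as beliefs in conjunctions. The difficulty is to use such a product in a further computation, since the entropy of the later arguments then distorts the earlier ones. The following device lets us cancel this effect.

Boolean circuits may appear in constraints. Each gate is a fresh argument tied to its inputs by an atom such as $p(\ar g\leftrightarrow(\ar g_1\land\ar g_2))=1$, and so contributes no entropy. For a circuit $\varphi$, let $\hat\varphi(r)$ be the probability that $\varphi$ is true when its inputs are independent with probabilities $r_1,\dots,r_n$.

\begin{definition}
Let $\ar R_1,\dots,\ar R_n$ be arguments, repetitions allowed, let $\ar Z$ be an argument, let $\varphi$ be a circuit with $n$ inputs, and let $1/\varepsilon$ be a positive integer. A \textbf{sample} is a set $S=\{\ar K,\ar C_0,\dots,\ar C_n\}$ of fresh arguments with the constraints
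\[
p(\ar K)=\varepsilon,\qquad p(\ar C_0)=\half,\qquad p(\ar C_i\land\neg\ar K)=0,\qquad p(\ar C_i)=\varepsilon\,p(\ar R_i)\qquad(1\leq i\leq n).
\]
Put $V(S)=(\ar K\land\varphi(\ar C_1,\dots,\ar C_n))\lor(\neg\ar K\land\ar C_0)$. A \textbf{block} with sources $\ar R_i$, circuit $\varphi$, rate $\varepsilon$ and target $\ar Z$ consists of two samples $S,S'$ and the constraints
\[
p(V(S)\leftrightarrow V(S'))=1,\qquad p(V(S))=p(\ar Z).
\]
\end{definition}

Below, $H(S)$ denotes the entropy of the marginal distribution on a set $S$ of arguments.

\begin{restatable}{lemma}{lemblock}\label{lem:block}
Let $P$ satisfy the constraints of a block, and put $r_i=P(\ar R_i)$ and $z=P(\ar Z)$. Then
\[
H(S\cup S')\leq 2h(\varepsilon)+2\log2+2\varepsilon\sum_{i=1}^n h(r_i)-h(z).
\]
For given $r$ and $z$, some distribution on the block satisfies its constraints and attains equality iff $z=\frac{1-\varepsilon}2+\varepsilon\hat\varphi(r)$.
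\end{restatable}

The negative term $-h(z)$ can offset the entropy of other blocks that use $\ar Z$ as a source. With a small rate this works even when the blocks form a cycle.

\subsection{Quadratic Systems}

\begin{definition}
A \textbf{quadratic system} $\Sigma$ consists of polynomials $F_1,\dots,F_m\in\Z[x_1,\dots,x_k,y_1,\dots,y_m]$ of degree at most two, a Boolean combination $\Theta$ of conditions $y_j\mathbin{\#}0$, and a number $s\leq m$. A \textbf{solution} at $x$ is a $y\in\R^m$ with $F(x,y)=0$ and $\Theta(y)$. Its \textbf{output} is $(y_1,\dots,y_s)$. The solution is \textbf{$L$-regular} if
\begin{itemize}
\item the Jacobian $M=\partial F/\partial y$ is invertible at $(x,y)$,
\item all entries of $y$ and $M^{-1}$ have absolute value at most $2^L$, and
\item the output lies in $[2^{-L},1-2^{-L}]^s$.
\end{itemize}
\end{definition}

\begin{restatable}{theorem}{thmcompile}\label{thm:compile}
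Given $\Sigma$ and $L$, one can construct, in time polynomial in $L$ and the size of $\Sigma$, an epistemic graph with $k$ evidence arguments and arguments $\ar O_1,\dots,\ar O_s$ with the following property. For every $x\in[0,1]^k$ at which $\Sigma$ has an $L$-regular solution, the set
\[
\{(P(\ar O_1),\dots,P(\ar O_s))\mid P\in\BM(x)\}
\]
contains the output of every $L$-regular solution at $x$, and contains only outputs of solutions at $x$.
\end{restatable}

One graph serves all such real inputs, and its outputs are exact.

\subsection{Translations and Their Limits}

A gradual semantics maps base scores $x_a\in[0,1]$ to strengths $y_a$. Let $a^-$ and $a^+$ be the sets of attackers and supporters of $a$, and write $[t]=\max(t,0)$.
\begin{itemize}
\item The \textbf{weighted h-categorizer} \cite{ABDV} is the unique nonnegative solution of $y_a(1+\sum_{b\in a^-}y_b)=x_a$.
\item \textbf{DF-QuAD} \cite{Rago} puts $y_a=x_a+(1-x_a)[d]-x_a[-d]$, where $d=\prod_{b\in a^-}(1-y_b)-\prod_{b\in a^+}(1-y_b)$.
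\item The \textbf{quadratic energy} semantics \cite{QE} puts $y_a=x_a+(1-x_a)\frac{[d]^2}{1+[d]^2}-x_a\frac{[-d]^2}{1+[-d]^2}$, where $d=\sum_{b\in a^+}y_b-\sum_{b\in a^-}y_b$.
\item The \textbf{Euler-based} semantics \cite{AB} puts $y_a=1-(1-x_a^2)/(1+x_ae^{d})$, with $d$ as in the previous item.
\end{itemize}
An epistemic graph \textbf{reproduces} a semantics at $x$ if $\BM(x)\neq\emptyset$ and $P(\ar O_a)=y_a$ for all $a$ and all $P\in\BM(x)$.

\begin{restatable}{corollary}{corgradual}\label{cor:gradual}
Consider the weighted h-categorizer on any attack graph, or DF-QuAD or the quadratic energy semantics on an acyclic bipolar graph. In time polynomial in $L$ and the size of that graph, one can construct an epistemic graph that reproduces the semantics at every $x$ whose strengths all lie in $[2^{-L},1-2^{-L}]$.
\end{restatable}

The condition on the strengths cannot simply be dropped, and the corollary does not extend to every gradual semantics.

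\begin{restatable}{proposition}{proplimits}\label{prop:limits}
There is an acyclic graph with four arguments for which no epistemic graph reproduces DF-QuAD at all base scores. There is an acyclic graph with two arguments for which no epistemic graph reproduces the Euler-based semantics at $(\half,\half)$.
\end{restatable}

\section{Related Work}\label{sec:related}

\subsection{Epistemic Argumentation and Probabilistic Logic}

Thimm \cite{Thimm} obtained the grounded labelling as the justifiable distribution of maximum entropy, and Hunter and Thimm \cite{HT} added partial evidence. Potyka \cite{Potyka} treated conjunctions of linear atomic constraints, where the distribution of maximum entropy factorizes. We use this factorization in Lemma~\ref{lem:test}. Theorems~\ref{thm:regions} and \ref{thm:turing} describe the effect of closing that fragment under Boolean connectives. Belief change by minimal updates \cite{HPP} is a different model of a persuasive move, and our results do not concern it.

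Satisfiability of Boolean combinations of linear probability constraints is NP-complete \cite{FHM}. With polynomial constraints it is complete for the existential theory of the reals \cite{MII}. The algebraic nature of maximum entropy under rational linear equations is well known, see for example \cite{Dukkipati}, and Lemma~\ref{lem:cand} is a routine extension of it. Tarski's problem has been used to give conditional upper bounds for questions about entropy \cite{AKNS}. The substance of Theorem~\ref{thm:turing} is the reduction in the other direction.

\subsection{Weighted and Gradual Semantics}

It is suggested in \cite[Section 6.1]{HPT} that some weighting functions could be written as constraints, especially if multiplication or division were added. Corollary~\ref{cor:gradual} needs neither. Recent work derives new gradual semantics from probabilities over subgraphs \cite{ZOYV}, and derives epistemic distributions from the equilibria of a game \cite{Brouat}. Our translation goes from existing gradual semantics into the epistemic language.

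\subsection{Sources of the Methods}

The proof of Proposition~\ref{prop:open} adapts van den Dries's model-theoretic proof of the finiteness theorem for open semialgebraic sets \cite{vdD}. The proof of Theorem~\ref{thm:turing} follows the strategy of Macintyre and Wilkie \cite{MW}, with a persuasion query in the place where they invoke Schanuel's conjecture. Preconditioning by an approximate inverse Jacobian is standard in validated numerics \cite{Krawczyk}. The second sample of a block is the conditionally independent copy of Zhang and Yeung \cite{ZY}. Realizing polynomials by coin flips is familiar from Bernoulli factories \cite{KO}.

\section{Discussion}\label{sec:discussion}

Under the belief minimizing semantics, our three questions have the following answers.
\begin{description}
\item[Persuasion] Robust persuasion regions are the definable subsets of unit cubes. The existence of a successful move is decidable iff $\Texp$ is.
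\item[Influence] Recognizing a supporting argument has the same Turing degree, even for atomic graphs.
\item[Gradual semantics] Linear constraints suffice for exact translations of polynomial size, within the limits stated in Corollary~\ref{cor:gradual}.
\end{description}

We do not settle Tarski's problem itself. Our lower bounds also depend on real-valued evidence: if evidence is restricted to a given finite rational scale, Proposition~\ref{prop:easy} makes the three problems decidable. Finally, the graphs we build contain many auxiliary arguments. They measure the power of the formalism and are not intended as models of people.

Two questions remain. We do not know whether a bounded number of disjunctions suffices for Theorem~\ref{thm:turing}, or whether translations of polynomial size exist without disjunctions.

\section{Proof Appendix}\label{sec:proofs}

\lemcand*
\begin{proof}
The hyperplanes of the atoms in $\con$ and the hyperplanes $P(\Gamma)=0$ cut the simplex of distributions into finitely many relatively open rational polytopes, which we call \emph{pieces}. The set $\sat(\con)$ is a union of pieces $Q_1,\dots,Q_r$. For a set $Q$ of distributions, let $Q(w)$ consist of its members that match $w$.

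Put $D_i=\{w\mid Q_i(w)\neq\emptyset\}$. For $w\in D_i$, strict concavity gives a unique maximizer $P_i(w)$ of $H$ on the polytope $\overline{Q_i}(w)$. The open segment between a point of $Q_i$ and a point of $\overline{Q_i}$ lies in $Q_i$, so $Q_i(w)$ is dense in $\overline{Q_i}(w)$. Hence $H(P_i(w))$ is the supremum of $H$ on $Q_i(w)$, and only $P_i(w)$ can attain it. The formula follows with $A_i=\{w\in D_i\mid P_i(w)\in Q_i\}$.

It remains to show that $P_i$ is semialgebraic. Let $P$ match $w$ and lie in a piece $Q\subseteq\overline{Q_i}$. The directions in which one can move from $P$ inside $\overline{Q_i}(w)$ form a rational polyhedral cone that depends only on $Q$ and $i$. Choose finitely many integer generators $d$. Each has coordinate sum $0$ and is nonnegative outside the support of $P$. If some generator is nonzero outside that support, the derivative of $H$ along it is $+\infty$, and $P$ is not the maximizer. Otherwise the derivative along $d$ is $-\sum d(\Gamma)\log P(\Gamma)$, summed over the support. By concavity, $P$ is then the maximizer iff $\prod P(\Gamma)^{d(\Gamma)}\geq1$ for every generator. These conditions are semialgebraic and can be computed.
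\end{proof}

\lemtest*
\begin{proof}
\emph{Removing products.} Write $o(t)=t/(1-t)$, and let $\Mul(a,b,c)$ state that $a,b,c\in(0,1)$ and $o(a)o(b)=o(c)$. For $a\in(0,1)$, the condition $\Mul(a,\frac23,c)$ means $c=2a/(1+a)$, and then $o(c/2)=a$. So for $a_1,a_2\in(0,1)$ we have $a_1a_2=a_3$ iff there are $b,c_i,d_i\in[0,1]$ with
\[
3b=2\ \land\ \bigwedge_{i=1}^3\big(\Mul(a_i,b,c_i)\land 2d_i=c_i\big)\ \land\ \Mul(d_1,d_2,d_3).
\]
The cases in which $a_1$ or $a_2$ is $0$ or $1$ are described by linear conditions.

Introduce variables for the monomials of $\Phi$, building them one product at a time, together with the witnesses above. Call all the new variables $w'$. We obtain a Boolean combination $\Good(w,w')$ of linear and $\Mul$ conditions, and a test $\Phi'(w,w')$ whose polynomial conditions are linear. Every $w$ has some $w'$ satisfying $\Good$, and $\Good(w,w')$ implies $\Phi(w)\leftrightarrow\Phi'(w,w')$. Therefore
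\[
\Phi\iff\exists w'\,(\Good\land\Phi')\iff\forall w'\,(\neg\Good\lor\Phi').
\]

\emph{The graph.} Take one evidence argument for each variable. All constraints will be atomic. We have $H(P)\leq\sum_{\ar A}h(P(\ar A))$, with equality exactly for product distributions. Hence $\BM$ consists of the product distributions whose marginals maximize this sum subject to the constraints and the evidence. In the constraints below, a variable stands for the belief in its evidence argument.

For each condition $\Mul(a,b,c)$, add fresh arguments with
\[
p(\ar A)-a=p(\ar B)-b=c-p(\ar C).
\]
Their beliefs are $(a+\eta,b+\eta,c-\eta)$ for some $\eta$, and their total entropy is strictly concave in $\eta$. For $a,b,c\in(0,1)$, its derivative at $\eta=0$ is $\log\frac{o(c)}{o(a)o(b)}$. So at the unique optimum, the linear condition ``$a,b,c\in(0,1)$ and $p(\ar A)=a$'' holds iff $\Mul(a,b,c)$.

For each comparison $\sum_l h(a_l)>\sum_l h(b_l)$, pad the shorter side with zeros and add fresh arguments with
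\[
\Big(p(\ar F)=1\land\bigwedge_l p(\ar A_l)=a_l\Big)\lor\Big(p(\ar F)=0\land\bigwedge_l p(\ar A_l)=b_l\Big).
\]
If the comparison holds, every optimum has $P(\ar F)=1$. Otherwise some optimum has $P(\ar F)=0$.

Let $\theta$ arise from $\Good\land\Phi'$ by replacing each $\Mul$ condition by its linear condition and each comparison by $p(\ar F)=1$. Add the constraint $(\theta\land p(\ar G)=1)\lor(\neg\theta\land p(\ar G)=0)$. Treat $\ar G'$ and $\neg\Good\lor\Phi'$ in the same way. These two constraints add no entropy and do not restrict the other arguments. The groups of fresh arguments are thus optimized independently, each over a nonempty compact set, and the graph is total. Comparisons occur only positively, so $\theta$ holds in all optima iff $\Good\land\Phi'$ is true. The same applies to $\ar G'$.
\end{proof}

\lemchord*
\begin{proof}
We claim that $e^\lambda<u$ iff $u>0$ and there are reals $v>1$, $\mu$, $\eta>0$ and $a,b,a',b'\in[0,1]$ with
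\begin{gather*}
\mu(v-1)>\lambda,\qquad\mu(1-1/v)>\lambda,\qquad a=\tfrac1{1+u},\qquad b=\tfrac1{1+v},\\
a'=a+\eta,\qquad b'=b-\mu\eta,\qquad h(a')+h(b')>h(a)+h(b).
\end{gather*}
Note that $h'(a)=\log u$ and $h'(b)=\log v$. If the conditions hold, concavity gives
\[
0<h(a')+h(b')-h(a)-h(b)\leq\eta(\log u-\mu\log v).
\]
Since $1-1/v\leq\log v\leq v-1$, we get $\log u>\mu\log v>\lambda$.

Conversely, choose $\lambda'$ with $\lambda<\lambda'<\log u$, and put $\mu=\lambda'/\log v$. As $v\downarrow1$, both $\mu(v-1)$ and $\mu(1-1/v)$ tend to $\lambda'$, so the first two conditions hold for some $v$. The derivative of $h(a+\eta)+h(b-\mu\eta)$ at $\eta=0$ is $\log u-\lambda'>0$, so the other conditions hold for small $\eta>0$.

Substitute this description for every occurrence of $E$ in $\psi$, and move the quantifiers to the front. Replace each quantified variable that ranges over $\R$ by $\tau(w_i)$, adding the condition $0<w_i<1$, where $\tau(t)=\frac{2t-1}{t(1-t)}$ maps $(0,1)$ onto $\R$. Clearing denominators gives a test.
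\end{proof}

\propopen*
\begin{proof}
Call a map $\iota:\mathfrak M\to\mathfrak N$ between models of $\Texp$ a \emph{weak embedding} if it is an embedding of ordered fields and $E(a,b)$ implies $E(\iota a,\iota b)$. We first show that weak embeddings preserve membership in $U$.

Identify $\mathfrak M$ with an ordered subfield of $\mathfrak N$. Let $\mathcal O$ be its convex hull. The ideal $\mathfrak m$ of non-units of $\mathcal O$ consists of the elements whose absolute value is below every positive element of $\mathfrak M$. Let $a,\eta\in\mathfrak M$ with $0<\eta<\exp_{\mathfrak M}(a)$. Then $E(a,\exp_{\mathfrak M}(a)+\eta)$ and $E(-a,1/(\exp_{\mathfrak M}(a)-\eta))$ hold in $\mathfrak M$, and hence in $\mathfrak N$. Therefore
\begin{equation}\label{eq:close}
\exp_{\mathfrak N}(a)-\exp_{\mathfrak M}(a)\in\mathfrak m\qquad\text{for all }a\in\mathfrak M.
\end{equation}
By monotonicity, $\mathcal O$ is closed under $\exp_{\mathfrak N}$.

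By (F4), every continuous definable $f:\R\to\R$ satisfies $|f(t)|\leq\exp^{(r)}(|t|)$ for all $t$, where $\exp^{(r)}$ is a suitable iterate of $\exp$. This bound is a sentence of $\Texp$, so $\mathcal O$ is closed under $f$. Now (F5) gives an elementary substructure $\mathfrak N'\subseteq\mathcal O$ of $\mathfrak N$ with $\mathcal O=\mathfrak N'+\mathfrak m$. As $\mathfrak N'$ is a field, the sum is direct. Let $\mathrm{st}:\mathcal O\to\mathfrak N'$ be the projection. It is a ring homomorphism that preserves $\leq$. Its kernel $\mathfrak m$ is also the set of elements whose absolute value is below every positive element of $\mathfrak N'$.

For $b\in\mathcal O$, continuity of $\exp$ at $\mathrm{st}(b)$ holds in $\mathfrak N'$, and each instance of it transfers to $\mathfrak N$. This gives $\mathrm{st}(\exp_{\mathfrak N}b)=\exp_{\mathfrak N'}(\mathrm{st}\,b)$. Together with \eqref{eq:close}, it shows that $\mathrm{st}$ restricts to an embedding $\mathfrak M\to\mathfrak N'$ of ordered exponential fields. By (F1) this embedding is elementary.

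Suppose that $a\in U$ holds in $\mathfrak M$. Then $\mathrm{st}(a)\in U$ holds in $\mathfrak N'$. Since $U$ is open, there is a positive $\delta\in\mathfrak N'$ such that $U$ contains the ball of radius $\delta$ about $\mathrm{st}(a)$. The same is then true in $\mathfrak N$. The coordinates of $a-\mathrm{st}(a)$ lie in $\mathfrak m$, so $a\in U$ holds in $\mathfrak N$, as required.

We finish by compactness. Let $a\in U$ hold in a model $\mathfrak M$. Consider all polynomial conditions and all $E$-statements that are true of elements of $\mathfrak M$. Any model of $\Texp$ and of these sentences receives a weak embedding from $\mathfrak M$, and so satisfies $a\in U$. Finitely many of the sentences already imply this. Quantifying their other constants existentially gives a positive formula $\psi$ that holds of $a$, with $\Texp\vdash\forall x\,(\psi(x)\to x\in U)$. Thus in every model, $U$ is covered by the positive formulae that provably imply membership in $U$. By compactness again, finitely many of them cover $U$, and their disjunction defines it.
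\end{proof}

\thmregions*
\begin{proof}
\emph{Part 1.} If $S$ has the stated form, it is defined by a positive formula by Proposition~\ref{prop:open}. Apply Lemma~\ref{lem:chord} and then Lemma~\ref{lem:test} with the goal $\ar G$, treating all new variables as controlled.

Conversely, let $W$ be the set of evidence under which $\ar G$ is accepted in some graph. By Lemma~\ref{lem:cand}, $w\in W$ iff
\begin{equation}\label{eq:accept}
\begin{gathered}
\text{for every $i$ with $w\in A_i$ and $P_i(w)(\ar G)\leq\half$,}\\
\text{there is $j$ with $w\in D_j$ and $H(P_j(w))>H(P_i(w))$.}
\end{gathered}
\end{equation}
Take a cylindrical decomposition of the cube into semialgebraic cells, with the observed coordinates first. Choose it so that on each cell the semialgebraic conditions in \eqref{eq:accept} have constant truth values and the maps $P_i$ defined there are continuous. For each cell $C$, the set $W\cap C$ is definable and relatively open in $C$.

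Let $\pi$ be the projection onto the observed coordinates. The map $\pi:C\to\pi(C)$ has a continuous section through every point of $C$, so it is open. Thus $B=\pi(W\cap C)$ is relatively open in the semialgebraic set $A=\pi(C)$. We have $B=A\cap U$, where $U=\R^k\setminus\overline{A\setminus B}$ is open and definable. The persuasion region is the union of these finitely many sets.

\emph{Part 2.} By \eqref{eq:accept}, every robust region is definable. Conversely, let $S$ be definable. By (F1), and with $\tau$ from the proof of Lemma~\ref{lem:chord} applied to each coordinate,
\[
S=\{x\in[0,1]^k\mid\exists y\in(0,1)^m\ \ g(x,\tau(y))=0\}
\]
for an exponential polynomial $g$. The set of $(x,y)\in[0,1]^{k+m}$ with $y\notin(0,1)^m$ or $g(x,\tau(y))\neq0$ has the form in part 1. It is therefore defined by $\exists z\,\Phi(x,y,z)$ for a test $\Phi$. Hence $x\in S$ iff $\exists y\,\forall z\,\neg\Phi(x,y,z)$.

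Push the negation inwards. Polynomial conditions remain polynomial conditions. A negated comparison has the form $\sum h(a_l)\geq\sum h(b_l)$, which is equivalent to
\[
\forall\eta\in[0,1]\ \ \Big(\eta=0\ \lor\ \eta=1\ \lor\ h(\eta)+\sum h(a_l)>\sum h(b_l)\Big).
\]
Use a fresh $\eta$ for each comparison and move these quantifiers to the front. This gives $x\in S\iff\exists y\,\forall z'\,\Phi^*(x,y,z')$ for a test $\Phi^*$. Apply Lemma~\ref{lem:test} with the goal $\ar G'$, treating $z'$ and all new variables as hidden.
\end{proof}

\thmturing*
\begin{proof}
Condition \eqref{eq:accept} can be written effectively as a formula of $\Rexp$. So all three problems reduce to $\Texp$.

Now assume an oracle for \textsc{Persuasion}. By Lemmas~\ref{lem:chord} and \ref{lem:test}, it decides every positive sentence, using only total atomic graphs. A strict inequality $q(x,e^{x_1},\dots,e^{x_n})>0$, with $q$ a polynomial, is effectively equivalent to a positive formula. Indeed, by continuity it holds iff there are positive $l_i,u_i$ such that
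\[
\bigwedge_i\big(E(x_i,u_i)\land E(-x_i,1/l_i)\big)\quad\text{and}\quad q(x,v)>0\text{ for all }v\in\prod_i[l_i,u_i],
\]
and the last condition is semialgebraic by quantifier elimination.

Let $g$ be an exponential polynomial in $n$ variables. A \emph{certificate} for $g$ consists of exponential polynomials $f=(f_1,\dots,f_n)$, a closed rational cube $B$, an invertible rational matrix $J$ and a positive integer $\kappa$, such that
\begin{equation}\label{eq:cert}
x-Jf(x)\in B\quad\text{and}\quad g(x)^2\leq\kappa\sum_if_i(x)^2\qquad\text{for all }x\in B.
\end{equation}
The negation of \eqref{eq:cert} says that some $x\in B$ satisfies one of finitely many strict inequalities. So the oracle recognizes certificates.

If a certificate exists, Brouwer's theorem gives a fixed point of $x\mapsto x-Jf(x)$ in $B$. It is a zero of $f$, and hence of $g$.

Conversely, suppose that $g$ has a zero, and take $f$ and $\alpha$ from (F2). We use the maximum norm. Near $\alpha$ we have $\|f(x)\|\geq c\|x-\alpha\|$ and $|g(x)|\leq c'\|x-\alpha\|$ for some $c,c'>0$, which provides $\kappa$. For a rational $J$ close to $Df(\alpha)^{-1}$, we also have $\|x-Jf(x)-\alpha\|\leq\frac14\|x-\alpha\|$ near $\alpha$. Let $B$ be a rational cube of small radius $r$ whose centre is within $r/2$ of $\alpha$. Its image lies within $3r/8$ of $\alpha$, hence inside $B$. So a certificate exists.

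By (F1), the true existential sentences are therefore recursively enumerable relative to the oracle. By (F3), so is $\Texp$. As $\Texp$ is complete, it is decidable relative to the oracle.

\textsc{Robust Persuasion} contains \textsc{Persuasion} as a special case. For \textsc{Support}, take a total atomic graph with goal $\ar G$. Add a fresh evidence argument $\ar A$, and an argument $\ar B$ constrained to have belief $1$ if $p(\ar G)>\half\land p(\ar A)<\half$, and belief $0$ otherwise. The graph remains total and atomic. Now $\ar B$ is accepted iff $\ar G$ is accepted and the belief in $\ar A$ is below $\half$. Hence $\ar A$ is supporting for $\ar B$ iff $\ar G$ is never accepted. An oracle for \textsc{Support} thus answers all the queries above.
\end{proof}

\propeasy*
\begin{proof}
1. For rational $w$, each candidate $P=P_i(w)$ has algebraic coordinates that can be computed. Let $Q$ be the piece containing $P$. Then $P$ maximizes $H$ on the relatively open rational polytope $Q(w)$. Choose a rational point $R\in Q(w)$. The derivative of $H$ at $P$ along $R-P$ vanishes, so $H(P)=-\sum R(\Gamma)\log P(\Gamma)$, summed over the support of $P$. Thus $e^{H(P)}$ is an algebraic number that can be computed, and the comparisons in \eqref{eq:accept} can be decided.

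2. Here $\sat(\con)$ is a polytope. The optimality conditions in the proof of Lemma~\ref{lem:cand} apply directly to it. So acceptance is an effectively semialgebraic condition on $w$, and quantifier elimination decides the three problems.

3. The set $W$ in the proof of Theorem~\ref{thm:regions} is a union of relatively open subsets of semialgebraic cells. Algebraic points are dense in each cell, so $W$ contains one if it is nonempty. At an algebraic point, \eqref{eq:accept} reduces to a positive combination of strict inequalities between computable reals. If it is true, this can be verified in finite time.
\end{proof}

\lemblock*
\begin{proof}
For each sample,
\[
H(S)\leq H(\ar C_0)+H(\ar K)+\sum_{i=1}^nH(\ar C_i\mid\ar K)=\log2+h(\varepsilon)+\varepsilon\sum_{i=1}^nh(r_i).
\]
Equality holds iff $\ar C_0$ is independent of the rest of $S$ and $\ar C_1,\dots,\ar C_n$ are independent given $\ar K$. In that case $V(S)$ has probability $\frac{1-\varepsilon}2+\varepsilon\hat\varphi(r)$.

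The variable $V=V(S)=V(S')$ is almost surely a function of each sample, and it has entropy $h(z)$. Hence
\[
H(S\cup S')\leq H(V)+H(S\mid V)+H(S'\mid V)=H(S)+H(S')-h(z).
\]
This proves the bound and the necessity of the equation. Conversely, if the equation holds, give $S$ the extremal distribution and let $S'$ be a conditionally independent copy of $S$ given $V(S)$. All constraints hold and all the inequalities are tight.
\end{proof}

\thmcompile*
\begin{proof}
The graph guesses an approximate solution in binary, and blocks solve exactly for the remaining error. Let $\varepsilon$ be the power of two with $\frac1{16m}<\varepsilon\leq\frac1{8m}$. Let $\delta=2^{-t}$, where $t\geq L+1$ is chosen in Step 6. In vector expressions, $\half$ denotes the constant vector.

\emph{Step 1: digits.} Let $\ar U_{i,0}$ be the $i$-th evidence argument. For $1\leq l\leq2t$, add an argument $\ar D_{i,l}$ constrained to have belief $1$ if $p(\ar U_{i,l-1})>\half$, and $0$ otherwise. Add also $\ar U_{i,l}$ with $p(\ar U_{i,l})=2p(\ar U_{i,l-1})-p(\ar D_{i,l})$. All these beliefs are determined by $x$, and
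\[
x=x^\circ+\delta^2\xi,\qquad\text{where}\quad x_i^\circ=\sum_l2^{-l}P(\ar D_{i,l}),\quad\xi_i=P(\ar U_{i,2t})\in[0,1].
\]
Add an argument $\ar H$ with $p(\ar H)=\half$.

\emph{Step 2: the guess.} Add \emph{bits}, that is, arguments constrained to have belief $0$ or $1$. They encode a vector $y^\circ\in(\delta^2\Z)^m$ and a matrix $J\in(\delta\Z)^{m\times m}$, with entries of absolute value below $2^{L+1}$. Define polynomial maps in indeterminates $\zeta$ and $z$ by
\[
Y(z)=y^\circ+\delta(z-\half),\qquad
\Delta(\zeta,z)=z-\half-\delta^{-1}JF(x^\circ+\delta^2\zeta,\,Y(z)).
\]
They have degree at most two, and their coefficients are dyadic and of polynomial length. Call the guess \emph{admissible} if
\begin{itemize}
\item $J$ is invertible,
\item $|y_j^\circ|\leq2^L$ for all $j$, and $y_j^\circ\in[\delta,1-\delta]$ for $j\leq s$, and
\item for each $j$, the absolute values of the coefficients of $\Delta_j$ sum to at most $\varepsilon/2$.
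\end{itemize}
A circuit of polynomial size checks this from the digits and bits. We constrain its output to have belief $1$.

\emph{Step 3: circuits.} Add arguments $\ar Z_1,\dots,\ar Z_m$. Put $\Psi_j=\half+\Delta_j/\varepsilon$, and write $\Psi_j=c_0+\sum_\mu c_\mu\mu$, where $\mu$ ranges over the nonconstant monomials. For an admissible guess, $|c_0-\half|+\sum|c_\mu|\leq\half$. So $\Psi_j$ is a convex combination of the functions $\mu$, $1-\mu$, $1$ and $0$, with the respective dyadic weights
\[
[c_\mu],\qquad[-c_\mu],\qquad c_0-\sum_\mu[-c_\mu],\qquad1-c_0-\sum_\mu[c_\mu].
\]
A circuit can compute these weights from the digits and bits, select a summand using fair coins, and evaluate a monomial as a conjunction of independent inputs. We thus obtain a circuit $\varphi_j$ of polynomial size. Its sources are the digits, the bits, polynomially many copies of $\ar H$, and two copies of each $\ar U_{i,2t}$ and of each $\ar Z_l$. At the beliefs of these sources, $\hat\varphi_j=\Psi_j(\xi,z)$, where $z_l=P(\ar Z_l)$.

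For an admissible guess, the functions $Y_j(z)$ for $j\leq s$ and $\half+2^{-L-2}Y_j(z)$ for $j\leq m$ are dyadic convex combinations of $z_j$, $1$ and $0$. They are realized in the same way by circuits whose sources are the bits, copies of $\ar H$ and one copy of $\ar Z_j$.

\emph{Step 4: blocks.} Let $N=2/\varepsilon\geq16m$. Add
\begin{itemize}
\item for each $j\leq m$, $N$ blocks with circuit $\varphi_j$, rate $\varepsilon$ and target $\ar Z_j$;
\item for each $j\leq s$, one block of rate $1$ for $Y_j$, with a fresh target $\ar O_j$;
\item for each $j\leq m$, one block of rate $1$ for $\half+2^{-L-2}Y_j$, with a fresh target $\ar T_j$.
\end{itemize}
Impose $\Theta$, with each condition $y_j\mathbin{\#}0$ replaced by $p(\ar T_j)\mathbin{\#}\half$.

By subadditivity, $H(P)$ is at most the sum of the entropies of the blocks and of the single arguments outside them. Bound each block by Lemma~\ref{lem:block}. The terms $h(P(\ar O_j))$ and $h(P(\ar T_j))$ cancel. Digits, bits and gates contribute nothing. The coefficient of $h(z_l)$ is
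\[
1-N+4\varepsilon mN+e_l=1-N+8m+e_l,
\]
where $e_l\in\{2,4\}$ comes from the blocks of rate $1$. This is a negative integer $-n_l$. Complete the graph by adding, for each $l$, $n_l$ fresh arguments whose beliefs are constrained to equal $p(\ar Z_l)$. The terms $h(z_l)$ now cancel too. Every satisfying distribution that matches $x$ therefore has
\[
H(P)\leq c(x),
\]
where $c(x)$ depends only on $x$, and not on the guess or on $z$.

\emph{Step 5: attaining the bound gives a solution.} If $H(P)=c(x)$, every block is tight. By Lemma~\ref{lem:block},
\[
z=\tfrac{1-\varepsilon}2+\varepsilon\Psi(\xi,z)=\half+\Delta(\xi,z).
\]
This says $JF(x,Y(z))=0$, so $F(x,Y(z))=0$. The remaining blocks give $P(\ar O_j)=Y_j(z)$ and $P(\ar T_j)=\half+2^{-L-2}Y_j(z)$. Hence $\Theta(Y(z))$ holds, and $P$ yields the output of a solution.

\emph{Step 6: every regular solution attains the bound.} Let $y$ be $L$-regular at $x$, with Jacobian $M$. Obtain $y^\circ$ from $y$, and $J$ from $M^{-1}$, by rounding towards zero. Let $\Lambda$ be the sum of $2^L$, $k$, $m$ and the absolute values of all coefficients of $F$. Below, $O(\cdot)$ bounds sums of absolute values of coefficients and hides a fixed power of $\Lambda$.

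We have $x^\circ+\delta^2\zeta=x+O(\delta^2)$ and $Y(z)=y+\delta(z-\half)+O(\delta^2)$. Expanding the quadratic map $F$ at its zero $(x,y)$ gives
\[
F(x^\circ+\delta^2\zeta,Y(z))=\delta M(z-\half)+O(\delta^2).
\]
Since $I-JM=O(\delta)$, it follows that
\[
\Delta=(I-JM)(z-\half)+O(\delta)=O(\delta).
\]
Take $t$ to be a sufficiently large absolute constant times $\lceil\log_2\Lambda\rceil$. Then $JM$ is invertible and the coefficient bound holds. Also $y_j^\circ\in[\delta,1-\delta]$ for $j\leq s$, since $2\delta\leq2^{-L}$. So the guess is admissible.

Put $z=\half+(y-y^\circ)/\delta\in[0,1]^m$, so that $Y(z)=y$. Give $\ar O_j$ the belief $y_j$ and $\ar T_j$ the belief $\half+2^{-L-2}y_j$. The equation of Lemma~\ref{lem:block} then holds for every block. A block is linked to the rest of the graph only through the numerical beliefs of its sources and target. We may therefore give each block an extremal distribution, and make the blocks and the single arguments outside them mutually independent. The resulting distribution satisfies all constraints and has entropy $c(x)$.

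So $c(x)$ is the maximum, and Steps 5 and 6 give the two inclusions. There are polynomially many blocks, each of polynomial size. After clearing denominators, all coefficients in the constraints are at most $16m$, so writing them by repetition keeps the construction polynomial.
\end{proof}

\corgradual*
\begin{proof}
In each case we give a quadratic system all of whose solutions have the correct output. We also show that it has an $L'$-regular solution, with $L'$ polynomial in $L$ and the number $n$ of arguments. Theorem~\ref{thm:compile} then applies.

For the h-categorizer, use the defining equations and let $\Theta$ require $y\geq0$. The Jacobian is
\[
M=\mathrm{diag}(x)\,(I+\Pi)\,\mathrm{diag}(y)^{-1},
\]
where $\Pi_{ab}=y_b/(1+\sum_{c\in a^-}y_c)$ for $b\in a^-$, and $\Pi_{ab}=0$ otherwise. The row sums of $\Pi$ are at most $n/(n+1)$, and $1\geq x_a\geq y_a\geq2^{-L}$. Hence $\|M^{-1}\|_\infty\leq(n+1)2^L$.

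On an acyclic graph, the other two semantics are computed by a straight-line program of polynomial length with the operations $+$, $-$, $\times$, division and $[\,\cdot\,]$. All values are polynomially bounded and all divisors are at least $1$. Use one unknown and one equation for each step, writing a quotient $y=u/v$ as $yv-u=0$. Encode $y=[u]$ with two further unknowns $\beta$ and $\gamma$, by
\[
\beta(1-\beta)=0,\qquad\gamma-(2\beta-1)u=0,\qquad y-\beta u=0,\qquad\gamma\geq0.
\]
By induction along the program, solutions exist and all have the correct output. In program order the Jacobian is triangular. Its entries are polynomially bounded and its diagonal entries have absolute value at least $1$. So the entries of its inverse are at most $2^{\mathrm{poly}(n)}$.
\end{proof}

\proplimits*
\begin{proof}
For DF-QuAD, let $a$ have base score $0$, one attacker with base score $1-r$, and two supporters with base score $1-q$. Then $y_a=[r-q^2]$. Suppose that an epistemic graph reproduces this for all $(q,r)\in(0,1)^2$.

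Each belief minimizing distribution lies in one of the pieces $Q$ from the proof of Lemma~\ref{lem:cand}. By concavity, it maximizes $H$ among all matching distributions in the affine hull of $Q$. Let $D_Q$ be the interior of the set of $(q,r)$ for which this hull contains a matching distribution with the same support as the members of $Q$. It is an open convex polygon or is empty. On $D_Q$ the maximizer has that support, and it is analytic in $(q,r)$ by the implicit function theorem. So its belief in $\ar O_a$ is an analytic function $f_Q:D_Q\to[0,1]$.

Either $f_Q$ agrees with $r-q^2$ only on a null set, or the two agree on all of $D_Q$. In the second case $D_Q\subseteq\{r\geq q^2\}$. Hence, up to a null set, the part of the square with $r>q^2$ is a finite union of polygons. This is impossible, since its boundary contains an arc of a parabola.

For the Euler-based semantics, let $a$ have a single supporter, and let both base scores be $\half$. Then $y_a=1-3/(4+2\sqrt e)$ is transcendental. By Lemma~\ref{lem:cand}, all belief minimizing distributions under rational evidence have algebraic coordinates.
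\end{proof}

\end{document}
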